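# The Optimal Sparsity of Ternary Random Projection for Bayes Classification with Independent Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number $k$ of nonzero entries per row of an $m\times n$ random $\{0,\pm1\}$ matrix affects the Bayes classification error of the projected data. We assume that the features are independent within each class and differ between two classes by a small amount with a random sign. The projections are exact, and $1\ll m\ll n$.

For two-point features, and more generally for finitely supported lattice features with entropy $H$ and variance $v$ in lattice units, we prove a sharp transition within the range $k\le n/2$ at
$$k_*=\frac{e^{2nH/m}}{2\pi e\,v}.$$
Above $(1+\varepsilon)k_*$, the projected data classify asymptotically as well as the original data. Below $(1-\varepsilon)k_*$, they are worth $m e_k$ original features, where $e_k$ is explicit and is computed from a single row.

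For two-point features with minority probability $p$, the smallest optimal sparsity below the transition is $1$ when $p=1/2$. It lies between $2$ and $20$ when $2^{-18}\le p<1/2$, and equals $\log_2(1/p)+O(1)$ as $p\to0$. For Gaussian mixtures, and all other densities with finite entropy and fourth moment, the single-row formula holds for every $k\le n$. If the density is also symmetric, one nonzero entry per row is asymptotically optimal.

## 1 Introduction

Random projection reduces dimension by multiplying the data by a random matrix (Johnson & Lindenstrauss, 1984). Matrices with entries in $\{0,\pm1\}$ are attractive because they require only additions, and their cost is proportional to the number $k$ of nonzero entries per row. When the projected data are passed to a classifier, one would like to know the smallest $k$ that gives the best accuracy.

Most of the theory of sparse matrices concerns distance preservation (Achlioptas, 2003; Li et al., 2006; Kane & Nelson, 2014). Classification was considered by Lu et al. (2013) and by the paper that prompted this one, which we call [S]. That paper maximizes the expected $\ell_1$ distance between projected points, for two-point and Gaussian mixture data. It concludes that one nonzero entry per row, or at most about twenty, is enough. Its step from distance to accuracy rests on an analogy with principal component analysis and on experiments.

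Here we compute the classification error itself. The difficulty is that the rows overlap heavily once $mk\gg n$. An optimal classifier can then combine them nonlinearly, and on discrete data it can exploit exact arithmetic relations among them. We show that these possibilities give no gain to leading order until $k$ reaches $k_*$. Beyond $k_*$ they recover essentially all of the data.

The closest rigorous results concern signal recovery. For dense designs, the coin-weighing and pooled-data problems need on the order of $n/\log n$ measurements (Erdős & Rényi, 1963). For a random signal the threshold is known up to a factor $1+o(1)$ (Scarlett & Cevher, 2017; El Alaoui et al., 2019). All-or-nothing transitions were proved for sparse regression by Reeves et al. (2019), and for noiseless discrete channels by Niles-Weed & Zadik (2021). Montanari & Tse (2006) and Korada & Montanari (2011) treat sparse matrices with measurement noise and $m$ proportional to $n$, letting $k\to\infty$ after $n\to\infty$. Reeves (2017) proves entropic conditional central limit theorems for noisy Gaussian projections. Our question requires noiseless estimates that are uniform in $k$. It also requires the exact leading term of the small amount of information that survives below the threshold.

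All our results assume independent weak features and $1\ll m\ll n$, as specified in Section 2. The contributions are as follows.

- For lattice data and $k\le n/2$, we locate the lossless sparsity within a factor $1\pm\varepsilon$, although it is exponentially large in $n/m$. We find the limiting Bayes error on both sides (Theorem 1).
- For two-point data, we bound the optimal sparsity below the transition. For rare features it is $\log_2(1/p)+O(1)$, and each row is then worth almost two sampled features (Theorem 2).
- For continuous data with finite entropy and fourth moment, we find the limiting Bayes error for all $k\le n$. For symmetric densities it is nondecreasing in $k$ (Theorem 3).

## 2 Problem Formulation

This section specifies the matrices, the data and the error to be estimated. Logarithms are natural unless a base is shown, and $\Phi$ is the standard normal distribution function. All proofs are in Appendix A.

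### 2.1 The distribution of sparse matrices

**Definition 1.** A *$k$-sparse random matrix* $R\in\{0,\pm1\}^{m\times n}$ has independent rows $r_1,\dots,r_m$. Each row has a uniformly random support of size $k$ and independent uniform signs on that support.

This is the ensemble of [S], without its scaling factor.

### 2.2 The distribution of original data

Fix a law $P$ on $\mathbb R$ with mean $\mu$ and variance $v>0$. Fix also a bounded function $f$ with $\int f\,dP=0$ and $\int f^2dP=1$. The label $U$ and the signs $s_1,\dots,s_n$ are independent and uniform on $\{\pm1\}$. Given these, the features are independent, with
$$X_i\sim(1+Us_i\delta f)\,P. \tag{1}$$
Thus $f$ describes how the classes differ, $\delta>0$ is the size of the difference, and $s_i$ is its direction at feature $i$. After averaging over the signs, $X$ has law $P^{\otimes n}$.

#### 2.2.1 Two-point distribution

We call $P$ a *lattice law* if its support is a finite set of integers whose differences have greatest common divisor one. Its entropy is denoted by $H$.

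After an affine change of units, every two-point law is the lattice law Bernoulli$(p)$ with $p\le1/2$. Put $q=1-p$. Up to sign, the only choice of $f$ is $(x-p)/\sqrt{pq}$. Model (1) then says that feature $i$ equals one with probability $p+Us_i\delta\sqrt{pq}$.

#### 2.2.2 Gaussian mixture distribution

We call $P$ a *continuous law* if it has a finite fourth moment and a density with finite differential entropy. Finite mixtures of nondegenerate Gaussians are continuous laws. Perturbing their mixture weights in opposite directions for the two classes gives (1), with $f$ bounded and continuous.

### 2.3 The Bayes error estimation model

Let $Y=RX$, with $R$ independent of the data. The classifier knows the two class distributions and the matrix. Its optimal error is
$$\mathrm{Err}_k=\inf_{\hat U}\ \Pr\{\hat U(s,R,Y)\ne U\}.$$
We keep $P$ and $f$ fixed, allow $k$ to depend on $n$, and take limits with
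$$n\to\infty,\qquad m\to\infty,\qquad m/n\to0,\qquad \delta=O(m^{-1/2}). \tag{2}$$
For comparison, $N\to\infty$ original features give error $\Phi(-\delta\sqrt N)+o(1)$.

Let $X_1,\dots,X_k$ be independent with law $P$, and let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. Define the *efficiency of a row* by
$$e_k=k\,\mathbb E\Big(\mathbb E\Big[f(X_1)\,\Big|\,\sigma,\ \sum_{j\le k}\sigma_jX_j\Big]\Big)^2. \tag{3}$$
In particular, $e_1=1$. We write $\lambda=\operatorname{Cov}_P(f(X_1),X_1)/\sqrt v$.

## 3 The Bayes Error with Two-Point Distributed Data

We first find the error for all lattice laws. We then optimize over $k$ for two-point laws.

### 3.1 Theoretical analysis

**Theorem 1.** *Let $P$ be a lattice law, assume (1) and (2), and let $1\le k\le n/2$. Fix $\varepsilon\in(0,1)$ and put $k_*=e^{2nH/m}/(2\pi ev)$.*

**(P1)** *If $k\le(1-\varepsilon)k_*$, then*
$$\mathrm{Err}_k=\Phi\big(-\delta\sqrt{m e_k}\big)+o(1) \tag{4}$$
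*and*
$$\frac1n\sum_{i=1}^n\mathbb E\big(\mathbb E[f(X_i)\mid R,Y]\big)^2\le\frac mn\,(e_k+o(1)). \tag{5}$$

**(P2)** *If $k\ge(1+\varepsilon)k_*$, then*
$$\mathrm{Err}_k=\Phi(-\delta\sqrt n)+o(1).$$
*Moreover, all but $o(n)$ coordinates of $X$ can be recovered from $(R,Y)$ with probability tending to one.*

For example, take $\delta=\Delta/\sqrt n$ with $\Delta>0$ fixed. Below the transition the error tends to $1/2$. Above it the error tends to $\Phi(-\Delta)$, as it does without projection.

Inequality (5) holds for every $f$, so recovery also undergoes an all-or-nothing transition. For a given $k\to\infty$ this occurs at
$$m_*=\frac{2nH}{\log(2\pi ekv)},$$
within a window of width $o(m_*/\log k)$. This is finer by a factor $\log k$ than a threshold of the form $(1+o(1))m_*$.

The restriction $k\le n/2$ excludes a parity effect in nearly full rows. When $k=n-1$, for instance, each row reveals the parity of its omitted coordinate, up to one bit common to all rows.

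Below the transition, the best sparsity is the one that maximizes $e_k$.

**Theorem 2.** *Let $P$ be Bernoulli$(p)$ with $0<p\le1/2$, and put $\theta=q-p$. For every $k\ge1$,*
$$(1-2^{1-k})\Big(1-\frac{kp}{q}\Big)_+\ \le\ e_k-1\ \le\ (1-2^{1-k})\frac{\theta^2}{\theta^2+kpq}. \tag{6}$$
*The upper bound is an equality for $k\le2$. Furthermore:*

**(P3)** *If $p=1/2$, then $e_k=1$ for all $k$.*

**(P4)** *If $p<1/2$, then $e_k$ attains its maximum, and every maximizer $k_p$ satisfies*
$$2\le k_p\le\max\{18,\ \lceil\log_2(q/p)\rceil+2\}.$$
*In particular, $k_p\le20$ when $p\ge2^{-18}$.*

**(P5)** *As $p\to0$, we have $k_p=\log_2(1/p)+O(1)$ and $e_{k_p}\to2$.*

The factor two has a simple explanation. When features are rare, a row with both signs usually reveals the counts in its positive and negative parts separately. It therefore acts as two measurements. A very short row may have only one sign, while a long row suffers cancellations. Balancing the losses $2^{1-k}$ and $kp$ gives the logarithm.

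### 3.2 Numerical analysis

The following values are evaluations of the asymptotic formulas. For balanced data, $k_*=\frac{2}{\pi e}4^{n/m}$. This is about $240$ at $m/n=20\%$ and about $2.5\times10^5$ at $m/n=10\%$. For $p=0.1$ and $m/n=10\%$, it is about $433$.

For $p=0.01$, inequality (6) gives $e_7\ge1.91$, whereas $e_1=1$ and $e_k\to1$. Seven nonzero entries per row thus need about half as many rows as coordinate sampling, or as much denser rows below the transition.

In this model, the rule of at most twenty entries is correct for $p\ge2^{-18}$, provided the comparison is restricted to $k\le(1-\varepsilon)k_*$ and $k\le n/2$. It fails when sparsities above the transition are available.

## 4 The Bayes Error with Gaussian Mixture Data

For continuous laws there is no transition in the regime (2).

### 4.1 Theoretical analysis

**Theorem 3.** *Let $P$ be a continuous law, and assume (1) and (2).*

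**(P6)** *Formula (4) holds uniformly over $1\le k\le n$. Moreover, $e_k\to\lambda^2$ as $k\to\infty$.*

**(P7)** *If $P$ is symmetric about its mean, then $1=e_1\ge e_2\ge e_3\ge\cdots$. If, in addition, its density is everywhere positive and $f$ is continuous, then $e_2<1$.*

Consider a symmetric Gaussian mixture whose weights differ between the classes, with $\delta=\Delta/\sqrt m$. By Theorem 3, $k=1$ beats every other sparsity by at least
$$\Phi(-\Delta\sqrt{e_2})-\Phi(-\Delta)-o(1),$$
which is bounded away from zero.

### 4.2 Comparison with the $\ell_1$ distance

The $\ell_1$ criterion of [S] favors larger $k$ when most feature differences are near zero. By (P7), the limiting Bayes error in our model never improves with $k$ for a symmetric mixture, whatever its weights. Summing many features keeps only the linear part of $f$, which accounts for the limit $\lambda^2$. This does not contradict the experiments of [S], which use other classifiers and real data.

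## 5 Conclusion

For independent weak features and $1\ll m\ll n$, the effect of sparsity is governed by the row efficiency $e_k$ and, for lattice data, by the threshold $k_*$. One nonzero entry per row is optimal for symmetric continuous data. For two-point data, a few entries are optimal below the threshold, and exponentially many in $n/m$ make the projection lossless.

Below the threshold, the optimal error is attained by the simple weighted votes of Lemma 2. Above it, our classifier samples from a posterior distribution and uses exact projections, and we make no claim of computational efficiency. Dependent features, learning from a finite training set, and the window $k=(1+o(1))k_*$ are not covered.

## References

[S] The source paper, on estimating the optimal sparsity of $\{0,\pm1\}$ random projections for classification through the expected $\ell_1$ distance.

D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.

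R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

A. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 1986.

T. Courtade. Monotonicity of entropy and Fisher information: a quick proof via maximal correlation. *Commun. Inf. Syst.*, 2016.

A. Dembo, A. Kagan and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová and M. Jordan. Decoding from pooled data: sharp information-theoretic bounds. *SIAM J. Math. Data Sci.*, 2019.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hung. Acad. Sci.*, 1963.

W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

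D. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 2014.

S. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.

P. Li, T. Hastie and K. Church. Very sparse random projections. *KDD*, 2006.

W. Lu, W. Li, K. Kpalma and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.

A. Montanari and D. Tse. Analysis of belief propagation for non-linear problems: the example of CDMA. *ITW*, 2006.

J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. *COLT*, 2021.

G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.

G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inf. Theory*, 1998.

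## A Appendix

### A.1 Notation and standard facts

Put $\alpha=m/n$. Positive constants $c,C$ may depend on $P,f,\varepsilon$. By passing to subsequences, we may assume that $k$ is either constant or tends to infinity.

We introduce signs of adjustable strength $0\le\rho\le1/(2\|f\|_\infty)$. Let $X\sim P^{\otimes n}$. Given $X$, let $V_1,\dots,V_n\in\{\pm1\}$ be independent with $\mathbb E[V_i\mid X]=\rho f(X_i)$. Then $V$ is uniform. For $\rho=\delta$, the pair $(V,X)$ has the law of $(s,X)$ given $U=1$. Define
$$u_i=X_i-\mathbb E[X_i\mid V_i],\qquad v_\rho=\mathbb Eu_1^2=v(1-\rho^2\lambda^2),\qquad J(\rho)=I(V;Y\mid R).$$
Bounding relative entropy by $\chi^2$ gives $I(X_1;V_1)\le\rho^2$. We use the following facts.

**(F1)** *The ratio $J(\rho)/\rho^2$ is nondecreasing.* If $V$ is uniform on the cube and $V'$ is obtained by independent flips with $\mathbb E[V_i'\mid V]=tV_i$, then $I(V';G)\le t^2I(V;G)$ for every Markov chain $G-V-V'$ (Ahlswede & Gács, 1976). Such flips replace $\rho$ by $t\rho$.

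**(F2)** The Donsker–Varadhan inequality states that $D(Q\|Q_0)\ge\mathbb E_Q\Psi-\log\mathbb E_{Q_0}e^\Psi$. In particular, if $D(Q\|Q_0)=o(n)$, then events of $Q_0$-probability $O(e^{-cn})$ have $Q$-probability $o(1)$.

**(F3)** An integer variable with variance $a$ has entropy at most $\frac12\log(2\pi e(a+\frac1{12}))$.

**(F4)** *If $d\in\mathbb R^n$ has $j\ge1$ nonzero entries, a random row satisfies $\Pr\{r\cdot d=0\}\le\sqrt{n/(kj)}$.* Given that the two supports share $N$ points, the probability is at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$ (Erdős, 1945). Vandermonde's identity gives
$$\mathbb E\frac1{N+1}\le\frac{n+1}{(k+1)(j+1)}\le\frac n{kj},$$
and Jensen's inequality finishes the proof.

**(F5)** Independence of the $V_i$ and Pinsker's inequality give
$$J(\rho)\ge\sum_iI(V_i;Y\mid R)\ge\frac{\rho^2}2\sum_i\mathbb E\big(\mathbb E[f(X_i)\mid R,Y]\big)^2.$$

### A.2 From information to Bayes error

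**Lemma 1.** *Let $\delta\to0$ and $N=N(n)>0$. Suppose that $J(\delta)\le\delta^2N(\frac12+o(1))$. Suppose also that some possibly randomized weights $w=w(R,Y)$ satisfy*
$$\frac1N\sum_iw_if(X_i)\to1,\qquad\frac1N\sum_iw_i^2\to1,\qquad\frac1N\max_iw_i^2\to0 \tag{7}$$
*in probability. Then $\mathrm{Err}_k=\Phi(-\delta\sqrt N)+o(1)$.*

*Proof.* We may assume that $\delta\sqrt N\to a\in[0,\infty]$. Let $Q_\pm$ be the laws of $(s,R,Y,w)$ given $U=\pm1$. Let $Q_0$ be the law obtained by replacing $s$ with independent uniform signs. Then $D(Q_\pm\|Q_0)=J(\delta)$.

Put $T=N^{-1/2}\sum_is_iw_i$. Given $(U,X,R,w)$, the $s_i$ are independent with means $U\delta f(X_i)$. If $a=\infty$, Chebyshev's inequality shows that $\operatorname{sign}T$ has vanishing error. Otherwise, Lindeberg's theorem gives $T\Rightarrow\mathcal N(\pm a,1)$ under $Q_\pm$ and $T\Rightarrow\mathcal N(0,1)$ under $Q_0$. Thus $\operatorname{sign}T$ attains the stated error.

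For the converse, fix $\gamma>0$. Choose a finite partition of $\mathbb R$ into intervals on which both $\mathcal N(\pm a,1)$ have divergence at least $a^2/2-\gamma$ from $\mathcal N(0,1)$. Let $\bar T$ be the interval containing $T$. Let $\tilde Q_\pm$ have the same law of $\bar T$ as $Q_\pm$, and the same conditional law given $\bar T$ as $Q_0$. The chain rule gives $D(Q_\pm\|\tilde Q_\pm)\le\gamma+o(1)$. Hence Pinsker's inequality yields
$$\mathrm{TV}(Q_+,Q_-)\le\mathrm{TV}(\tilde Q_+,\tilde Q_-)+\sqrt{2\gamma}+o(1)\le1-2\Phi(-a)+\sqrt{2\gamma}+o(1).$$
Since $\mathrm{Err}_k=(1-\mathrm{TV}(Q_+,Q_-))/2$, it remains to let $\gamma\to0$. ∎

**Lemma 2.** *Assume (2), and let $P$ have a finite fourth moment.*

*(a) If $k$ is constant, then $J(\delta)\le m\delta^2(e_k/2+o(1))$ and (4) holds.*

*(b) If $k\to\infty$ and*
$$J(\delta)\le m\delta^2\big(\lambda^2/2+o(1)\big), \tag{8}$$
*then $\mathrm{Err}_k=\Phi(-\delta|\lambda|\sqrt m)+o(1)$.*

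*Proof.* (a) Call a row isolated if its support meets no other row. The expected number of other rows is at most $m^2k^2/n=o(m)$. Revealing all their coordinates contributes $o(m\delta^2)$ to the information about $V$.

For $i$ in an isolated row $r$, put $w_i=\mathbb E[f(X_i)\mid r,r\cdot X]$. Put $w_i=0$ elsewhere. Given $r$, the density of $(V,r\cdot X)$ with respect to the product of its marginals is
$$\mathbb E\Big[\prod_{i\in\operatorname{supp}r}(1+\delta V_if(X_i))\,\Big|\,r,r\cdot X\Big]=1+\delta\sum_{i\in\operatorname{supp}r}V_iw_i+O_k(\delta^2),$$
where the expectation is over $X\sim P^{\otimes n}$ with $V$ held fixed. Averaged over its signs, the row therefore contributes $\delta^2e_k/2+O_k(\delta^3)$. Disjoint sets of coordinates are independent, so the contributions add. This proves the bound on $J$.

If $e_k>0$, the law of large numbers gives (7) with $N=me_k$. If $e_k=0$, then $J(\delta)\to0$, and the error tends to $1/2$ by Pinsker's inequality.

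(b) The case $\lambda=0$ again follows from Pinsker's inequality. Otherwise, put $B=R^\top R/k$ and $w=\lambda B(X-\mu\mathbf 1)/\sqrt v$. This is a function of $(R,Y)$. Since $\mathbb E\|RR^\top/k-I\|_F^2=m(m-1)/n$, we have
$$\operatorname{tr}B=m,\qquad\operatorname{tr}B^2=m+o_P(m),\qquad\|B\|^2=o_P(m),\qquad\operatorname{tr}B^4=o_P(m^2).$$
Condition on $R$. The sum $\sum w_if(X_i)$ has mean $\lambda^2m$ and variance at most $C\operatorname{tr}B^2$. The sum $\sum w_i^2$ has mean $\lambda^2\operatorname{tr}B^2$ and variance at most $C\operatorname{tr}B^4$. Finally, $\sum w_i^4$ has mean at most $C\operatorname{tr}B^4$. Thus (7) holds with $N=\lambda^2m$. ∎

We will prove (8) assuming only $\delta\to0$ and $\delta=O(m^{-1/2})$, without requiring $m\to\infty$. Taking $m=1$ and $n=2k$ in (8) and (F5) then gives $\limsup e_k\le\lambda^2$. Linear regression of $f(X_1)$ on $\sum\sigma_jX_j$ gives $e_k\ge\lambda^2$. Consequently,
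$$e_k\to\lambda^2. \tag{9}$$
By Lemma 2 and (F5), **it therefore suffices to prove (8) in order to obtain (P1) and (P6).**

### A.3 The entropy of projected lattice data

In this subsection, $P$ is a lattice law, $k\to\infty$, $k\le n/2$, $\alpha\to0$ and $\rho\to0$. Put
$$H_k=\tfrac12\log(2\pi ekv),\qquad H_{k,\rho}=\tfrac12\log(2\pi ekv_\rho),\qquad z_t=r_t\cdot u/\sqrt k.$$
Let $g$ be the density of $\mathcal N(0,v_\rho)$. Conditioning on $u$ shows that
$$\sum_{t\le m}\log\frac{\sqrt k}{g(z_t)}\quad\text{has mean }mH_{k,\rho}\text{ and variance }O(m+m^2/n)=O(m). \tag{10}$$

Let $\psi=\min(1/g,M)$. By Hoeffding's inequality, $z_t$ is uniformly subgaussian. Thus, for some constant $A\ge1$ and all $M\ge1$, truncation at $M$ lowers $\mathbb E\log(1/g(z_t))$ by at most $CM^{-1/A}$. Set
$$\beta=\max\{\alpha,\ k^{-1/(16A+8)}\},\qquad M=\beta^{-A}.$$
Then
$$0\le H_{k,\rho}-\mathbb E\log\big(\sqrt k\,\psi(z_t)\big)\le C\beta,\qquad M^2k^{-1/8}\le\beta,\qquad m\log M=o(n). \tag{11}$$

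For a second data vector $X'$, put $d=X-X'$. Define the weighted collision probability
$$K(V,X,X')=\sqrt k\ \mathbb E_r\big[\mathbf 1\{r\cdot d=0\}\,\psi(r\cdot u/\sqrt k)\big],$$
where $r$ is a fresh row.

Let $\Pi$ be the law of $(V_1,X_1,X_1'')$, where $X_1''$ is a conditionally independent copy of $X_1$ given $V_1$. Let $\xi$ be the total variation distance between $\Pi$ and the empirical law of the triples $(V_i,X_i,X_i')$. Hoeffding's inequality gives
$$\mathbb E_{\Pi^{\otimes n}}e^{cn\xi^2}\le C. \tag{12}$$

**Lemma 3.** *Always $K\le M\sqrt k$. If $d$ has at least $\gamma n$ nonzero entries, then $K\le M/\sqrt\gamma$. There is a constant $\xi_0>0$ such that, for large $n$,*
$$K\le1+C\xi+C\beta\qquad\text{whenever }\xi\le\xi_0.$$

*Proof.* The first claim is immediate, and the second follows from (F4).

For the third, let $\Sigma$ be the Gram matrix of $u/\sqrt n$ and $(u-d)/\sqrt n$. Then $\|\Sigma-v_\rho I\|\le C\xi$. For small $\xi_0$, every difference of two support points of $P$, including zero, occurs at least $cn$ times in $d$.

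Let $\nu$ be $\sqrt k$ times the law of $r\cdot u/\sqrt k$ restricted to the event $r\cdot d=0$, so that $K=\int\psi\,d\nu$. Its Fourier transform is
$$\hat\nu(b)=\frac1{2\pi}\int_{|a|\le\pi\sqrt k}\chi(a,b)\,da,\qquad\chi(a,b)=\mathbb E\prod_{i\in S}\cos\vartheta_i,\qquad\vartheta_i=\frac{ad_i+bu_i}{\sqrt k},$$
where $S$ is the support of $r$. Let $\nu_0$ have density $\varphi_\Sigma(z,z)$, where $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. Then
$$\hat\nu_0(b)=\frac1{2\pi}\int_{\mathbb R}e^{-\|ad+bu\|^2/(2n)}\,da.$$
Put $L=k^{1/8}$, suppose that $|b|\le L$, and let $C_1$ be a large constant.

*The range $|a|\le C_1L$.* Expand the cosines and apply the variance bound for a sample mean drawn without replacement. This gives
$$\big|\chi(a,b)-e^{-\|ad+bu\|^2/(2n)}\big|\le C\big(L^4/k+L^2/\sqrt k\big).$$

*The range $C_1L<|a|\le\pi\sqrt k$.* Put $\omega=a/\sqrt k$. The support differences have greatest common divisor one, so one of them, say $\ell$, satisfies $\operatorname{dist}(\ell\omega,2\pi\mathbb Z)\ge c|\omega|$.

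Since $2k\le n$, we can generate $S$ by drawing $k$ disjoint pairs and choosing one point from each by a fair coin. Given the pairs, the expected product is $\prod(\cos\vartheta_i+\cos\vartheta_j)/2$. For a pair with $d_i=0$ and $d_j=\ell$, and for $C_1$ large enough,
$$\tfrac12|\cos\vartheta_i+\cos\vartheta_j|\le\big|\cos\tfrac12(\vartheta_j-\vartheta_i)\big|\le e^{-c\omega^2}.$$
The number of such pairs has mean at least $ck$. Its variance is $O(k)$, because the indicators of different pairs have covariance $O(1/n)$. Chebyshev's inequality gives $|\chi(a,b)|\le e^{-ca^2}+C/k$. The Gaussian integrand is at most $e^{-ca^2}$ for all $a$.

Integrating over $a$, we obtain $|\hat\nu(b)-\hat\nu_0(b)|\le Ck^{-1/8}$ for $|b|\le L$. In particular, both measures have bounded mass.

The function $M-\psi$ has compact support. Its integral and the total variation of its derivative are $O(M^2)$, so its Fourier transform is $O(M^2/(1+b^2))$. Fourier inversion and (11) give
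$$\Big|\int\psi\,d\nu-\int\psi\,d\nu_0\Big|\le CM^2(k^{-1/8}+1/L)\le C\beta.$$
Finally, $\int\psi\,d\nu_0\le\int\varphi_\Sigma(z,z)/g(z)\,dz$. The last integral equals one at $\Sigma=v_\rho I$ and is a smooth function of $\Sigma$ nearby. It is therefore at most $1+C\xi$. ∎

For the rest of this subsection, $X'$ is a conditionally independent copy of $X$ given $(V,R,Y)$. We assume that, for some fixed $\varepsilon'>0$,
$$\Gamma:=n(H-\rho^2)-mH_k\ge\varepsilon'm. \tag{13}$$

**Lemma 4.** *Under (13), there is a constant $\gamma>0$ such that $X$ and $X'$ differ in fewer than $\gamma n$ coordinates with probability $O(\log^2n/n)$.*

*Proof.* The conditional probability in question is $Z/\Pr(Y\mid R,V)$, where
$$Z=\sum_{x':\ |\operatorname{supp}(x'-X)|<\gamma n}\Pr(x'\mid V)\,\mathbf 1\{Rx'=RX\}.$$
All conditional point masses of a coordinate are bounded below. By (F4), there is therefore a constant $C_0\ge1$ such that $\mathbb E_RZ\le\Pr(X\mid V)\Lambda$, where
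$$\Lambda=1+\sum_{1\le j<\gamma n}\binom njC_0^j\min\Big(1,\frac n{kj}\Big)^{m/2}.$$
We use the bound $\sum_{j\le xn}\binom njC_0^j\le(eC_0/x)^{xn}$. Choose $\gamma$ with $\gamma\log(eC_0/\gamma)\le H/16$.

If $mH_k\le nH/2$, then $\Gamma\ge nH/4$ for large $n$, and $\log\Lambda\le\Gamma/4$.

If $mH_k>nH/2$, the terms with $j\le\alpha^2n$ sum to $e^{o(m)}$. In each remaining term, the last factor is at most
$$(\alpha^2k)^{-m/2}=e^{-mH_k+o(n)}\le e^{-nH/3}.$$
These terms therefore sum to at most one, and again $\log\Lambda\le\Gamma/4$.

In both cases $\Gamma\ge cn/\log n$. We claim that each of the following inequalities fails with probability $O(n/\Gamma^2)+e^{-c\Gamma}$:
$$Z\le e^{\Gamma/8}\Pr(X\mid V)\Lambda,\qquad\Pr(X\mid V)\le e^{-n(H-\rho^2)+\Gamma/8},\qquad\Pr(Y\mid R,V)\ge e^{-mH_k-\Gamma/4}.$$
The first follows from Markov's inequality. The second follows from Chebyshev's inequality and $H(X_1\mid V_1)\ge H-\rho^2$.

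For the third, fix $(R,V)$ and regard $Q(Y)=\prod_t(g(z_t)/\sqrt k)$ as a function of $Y\in\mathbb Z^m$. Its total mass is at most $(1+C/\sqrt k)^m=e^{o(m)}$. Hence $\Pr(Y\mid R,V)<e^{-\Gamma/8}Q(Y)$ has probability at most $e^{-\Gamma/8+o(m)}$. Now apply (10).

When all three inequalities hold, $Z/\Pr(Y\mid R,V)\le e^{-\Gamma/4}$. ∎

**Lemma 5.** *Under (13), for large $n$ and every $t\le m$,*
$$I(V;Y_t\mid R,Y_{<t})\le-\tfrac12\log(1-\rho^2\lambda^2)+C\beta.$$

*Proof.* Put $\kappa=\mathbb E\log K(V,X,X')$. Every row satisfies $r_t\cdot d=0$ almost surely. Apply (F2) to the conditional law of $r_t$ given $(V,X,X')$, with $e^\Psi=\sqrt k\,\mathbf 1\{r\cdot d=0\}\psi(r\cdot u/\sqrt k)$. By (11),
$$I(r_t;V,X,X')\ge H_{k,\rho}-C\beta-\kappa. \tag{14}$$

With respect to $\Pi^{\otimes n}\otimes\operatorname{law}(R)$, the law of $(V,X,X',R)$ has density
$$\mathbf 1\{RX=RX'\}/\Pr(Y\mid R,V).$$
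Computing its relative entropy directly and by the chain rule gives
$$H(Y\mid R,V)=I(X;X'\mid V)+I(R;V,X,X'). \tag{15}$$
By (F3) and Jensen's inequality, the left side is at most $m(H_{k,\rho}+C/k)$. The rows are independent, so the last term is at least the sum of (14) over $t$. Consequently,
$$I(X;X'\mid V)\le m(\kappa+C\beta). \tag{16}$$

Put $x=\sqrt{(I(X;X'\mid V)+1)/n}$. By (F2) and (12), $\mathbb E\xi^2\le Cx^2$. Lemmas 3 and 4 give
$$\begin{aligned}\kappa&\le C\,\mathbb E\xi+C\beta+\log(M/\sqrt\gamma)\Pr\{\xi>\xi_0\}+\log(M\sqrt k)\,O(\log^2n/n)\\&\le Cx+C\beta+Cx^2\log(1/\beta).\end{aligned}$$
Insert this in (16), and use $\alpha\le\beta$ and $1/n\le\beta^2$. We obtain
$$x^2\le C\beta x+C\beta^2+Cx^2\beta\log(1/\beta).$$
Since $\beta\to0$, it follows that $x\le C\beta$, and hence $\kappa\le C\beta$.

Now let $G=(V,r_{<m},Y_{<m})$. The computation leading to (15), applied to the last row with $G$ in place of $V$, gives
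$$H(Y_m\mid r_m,G)=I(X;X'\mid G)+I(r_m;G,X,X')\ge H_{k,\rho}-C\beta.$$
The inequality follows from (14). The rows are exchangeable and conditioning reduces entropy, so $H(Y_t\mid R,V,Y_{<t})$ has the same lower bound for every $t\le m$. Subtract this from $H(Y_t\mid R,Y_{<t})\le H_k+C/k$. ∎

### A.4 Proof of Theorem 1

**Proof of (P1).** We prove (8) for $k\to\infty$. The hypothesis gives $mH_k\le nH-\varepsilon m/2$. We consider two cases.

*Case 1: $mH_k\le nH/2$.* Take $\rho^2=\max(\sqrt\beta,\delta^2)$. Then (13) holds, and Lemma 5 gives $J(\rho)\le m\rho^2(\lambda^2/2+o(1))$. Now (F1) gives (8).

*Case 2: $mH_k>nH/2$.* Here $k\ge e^{c/\alpha}$ and $\alpha\ge c/\log n$. Thus $\beta=\alpha$ for large $n$, and $\delta^2=o(\alpha)$.

Condition (13) may now fail for signs as strong as those of Case 1. We therefore use strong signs on most of the rows and weaker signs on the rest. Put
$$\rho_1^2=\varepsilon\alpha/4,\qquad\rho_2^2=\sqrt\alpha,\qquad m'=\big\lfloor(1-\sqrt\alpha/H)m\big\rfloor.$$
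Condition (13) holds with $\varepsilon'=\varepsilon/4$ for both $(m,\rho_1)$ and $(m',\rho_2)$.

Let $J'$ denote the information in the first $m'$ rows. By (F1) and Lemma 5 for $(m',\rho_2)$,
$$J'(\rho_1)\le\frac{\rho_1^2}{\rho_2^2}J'(\rho_2)\le m\rho_1^2\big(\lambda^2/2+O(\sqrt\alpha)\big).$$
By Lemma 5 for $(m,\rho_1)$, each of the remaining $O(m\sqrt\alpha)$ rows adds $O(\alpha)$. Hence
$$J(\rho_1)\le m\rho_1^2\big(\lambda^2/2+O(\sqrt\alpha)\big).$$
Since $\delta\le\rho_1$ for large $n$, (F1) gives (8).

**Proof of (P2).** Here $mH_k\ge nH+\frac m2\log(1+\varepsilon)$. Also $k\to\infty$ and $m\ge cn/\log n$. Use the notation of A.3 with $\rho=0$. Fix any $\gamma\in(0,1)$, and put
$$Z=\sum_{x':\ |\operatorname{supp}(x'-X)|\ge\gamma n}\Pr(x')\mathbf 1\{Rx'=RX\},\qquad W=\prod_{t\le m}\sqrt k\,\psi(z_t).$$
Independence of the rows, Lemma 3, (11) and (12) give
$$\begin{aligned}\mathbb E[WZ]&=\mathbb E_{\Pi^{\otimes n}}\big[K^m\mathbf 1\{|\operatorname{supp}d|\ge\gamma n\}\big]\\&\le\mathbb E_{\Pi^{\otimes n}}e^{Cm(\xi+\beta)}+C(M/\sqrt\gamma)^me^{-cn}\le e^{o(m)}.\end{aligned}$$
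The last step uses $Cm\xi\le cn\xi^2+C'm^2/n$.

By (10), (11) and Markov's inequality, $\log W=mH_k+o_P(m)$. Moreover,
$$\Pr(Y\mid R)\ge\Pr(X)=e^{-nH+O_P(\sqrt n)},$$
and $\sqrt n=o(m)$. Therefore
$$\frac Z{\Pr(Y\mid R)}\le e^{nH-mH_k+o_P(m)}\to0$$
in probability. As $\gamma$ is arbitrary, a sample $X'$ from the conditional law of $X$ given $(R,Y)$ differs from $X$ in $o_P(n)$ coordinates.

The weights $w_i=f(X_i')$ then satisfy (7) with $N=n$. Also,
$$J(\delta)\le nI(V_1;X_1)=n\delta^2(1/2+o(1)).$$
Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 2

**Proof of (6) and (P3).** Condition on the row having $a$ positive and $b$ negative entries. If $ab=0$, exchangeability shows that
$$\sum_{j\le k}\mathbb E\big(\mathbb E[f(X_j)\mid y]\big)^2=1,$$
where $y$ is the projection. This case has probability $2^{1-k}$.

Suppose that $ab>0$. Then $y=N_+-N_-$, with independent $N_+\sim\mathrm{Bin}(a,p)$ and $N_-\sim\mathrm{Bin}(b,p)$. Let $A$ and $B$ be their standardizations. By exchangeability within each group, the sum above equals
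$$\|\mathbb E[A\mid y]\|_2^2+\|\mathbb E[B\mid y]\|_2^2.$$
The variable $(\sqrt aA-\sqrt bB)/\sqrt k$ is a function of $y$. Rotating $(A,B)$ therefore shows that the sum equals
$$2-\mathbb E\operatorname{Var}(T\mid y),\qquad T=\frac{\sqrt bA+\sqrt aB}{\sqrt k}.$$

To bound this conditional variance from below, define
$$D=q^2N_+N_--p^2(a-N_+)(b-N_-)=pq\sqrt{ab}\,\big(\sqrt{kpq}\,T+\theta AB\big).$$
The joint probabilities of $(N_+,N_-)$ satisfy
$$q^2(i+1)(j+1)\Pr(i+1,j+1)=p^2(a-i)(b-j)\Pr(i,j).$$
Summing along a line $i-j=y$ gives $\mathbb E[D\mid y]=0$. The variables $T$ and $AB$ are orthonormal, so the Cauchy–Schwarz inequality yields
$$\mathbb E\operatorname{Var}(T\mid y)\ge\frac{(\mathbb E\,TD)^2}{\mathbb ED^2}=\frac{kpq}{kpq+\theta^2}.$$
Equality holds for $k=2$, since the functions with conditional mean zero then form a one-dimensional space.

For an upper bound, put $N=\min(N_+,N_-)$. The variable $T-N\sqrt{k/(abpq)}$ is a function of $y$, and $\mathbb EN^2\le\mathbb EN_+N_-=abp^2$. Hence $\mathbb E\operatorname{Var}(T\mid y)\le\min(1,kp/q)$. Averaging over the signs proves (6), and (P3) follows.

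**Proof of (P4).** By (6), $e_2>e_1=1$ and $e_k\to1$. Thus a maximizer exists, and it is at least two. Comparing it with $k=2$ gives
$$\frac{\theta^2}{\theta^2+k_ppq}>\frac{\theta^2}{2(\theta^2+2pq)}.$$
Since $\theta^2+4pq=1$, this means that $k_p<1/(pq)$.

Put $x=p/q$ and $j=\lceil\log_2(1/x)\rceil$. If $j\le4$, then $1/(pq)=x+2+1/x<19$, so $k_p\le18$.

If $j\ge5$, use $\theta\le q$ and $2^{-j}\le x<2^{1-j}$ in (6). This gives
$$\frac1{1+k_px}>e_j-1\ge1-(j+2)x,\qquad\text{so}\qquad k_p<\frac{j+2}{1-(j+2)2^{1-j}}.$$
The right side is less than $13$ for $j=5,6,7$, and less than $j+3$ for $j\ge8$.

**Proof of (P5).** Uniformly for $k\le j+3$, inequality (6) gives
$$2-e_k=2^{1-k}+(1-2^{1-k})kp+o(p).$$
Thus $e_j\to2$. Also, for $k\le j+2$,
$$e_{k+1}-e_k=2^{-k}(1-o(1))-p+o(p).$$
For small $p$, this is positive whenever $2^{-k}\ge2p$. Hence $k_p>\log_2(1/p)-1$, and (P4) gives the matching upper bound. ∎

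### A.6 Proof of Theorem 3

**Proof of (P6).** Let $k\to\infty$ and fix $\rho>0$. We show that
$$J(\rho)\le\tfrac m2\log(v/v_\rho)+o(m). \tag{17}$$
Applying (F1) and then letting $\rho\to0$ gives (8).

*Step 1: orthonormal rows.* Apply Gram–Schmidt to the rows to obtain $o_1,\dots,o_m$. If $r_t$ lies in the span of $o_1,\dots,o_{t-1}$, choose a unit vector $o_t$ orthogonal to that span by a fixed rule. Let $O$ have rows $o_t$. Then $Y$ is a function of $(R,OX)$. Since $r_t/\sqrt k$ has covariance $I/n$ and is independent of the earlier rows,
$$\mathbb E\|o_t-r_t/\sqrt k\|^2\le2\alpha. \tag{18}$$
Writing $h$ for differential entropy, we have
$$J(\rho)\le\tfrac m2\log(2\pi ev)-h(OX\mid R,V).$$

*Step 2: smoothing.* Put $X^\tau=X+\sqrt\tau Z$, where $Z$ is an independent standard Gaussian vector. Given $(R,V)$, the score of $OX^\tau$ is the conditional expectation of $O$ times the score of $X^\tau$, as in Zamir (1998). The coordinate scores are independent and centered. Hence the average trace of the Fisher information of $OX^\tau$ is at most $m$ times the average Fisher information of $X_1^\tau$ given $V_1$.

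De Bruijn's identity says that the derivative of entropy in $\tau$ is half this trace (see Barron, 1986). Integrating it gives
$$h(OX^\tau\mid R,V)-h(OX\mid R,V)\le m\big[h(X_1^\tau\mid V_1)-h(X_1\mid V_1)\big].$$
Here entropy is continuous as $\tau\downarrow0$, by monotonicity and lower semicontinuity of relative entropy to a Gaussian. Since $h(X_1\mid V_1)\ge h(X_1)-\log2$ is finite, the bracket tends to zero with $\tau$.

It therefore suffices to prove, for fixed $\tau>0$ and along every sequence $t=t(n)\le m$, that
$$h(o_t\cdot X^\tau\mid R,V,O_{<t}X^\tau)\ge\tfrac12\log\big(2\pi e(v_\rho+\tau)\big)-o(1). \tag{19}$$

*Step 3: two posterior samples.* We use the two-copy method of Diaconis & Freedman (1984). Let $X'$ be a conditionally independent copy of $X$ given $(V,r_{<t},O_{<t}X^\tau)$. Put $d=X-X'$ and $u'=u-d$. The Gaussian channel bound gives
$$I(X;X'\mid V)\le\tfrac m2\log(1+v/\tau)=o(n).$$

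Truncate the coordinates of $u$ and $u'$, and recenter them given $V$. For copies that are independent given $V$, the normalized inner product of the truncated vectors concentrates exponentially at zero. By (F2), it tends to zero for our pair too. The Cauchy–Schwarz inequality removes the truncation, because $(V,X')$ has the law of $(V,X)$. Thus
$$\|d\|^2/n\to2v_\rho\ \text{ in probability},\qquad\sum_id_i^4/n=O_P(1).$$

The row $r_t$ is independent of $(V,X,X')$. On its support, $\sum d_i^2/k\to2v_\rho$ and $\sum d_i^4/k^2\to0$ in probability. The central limit theorem for its signs gives $r_t\cdot d/\sqrt k\Rightarrow\mathcal N(0,2v_\rho)$. Likewise, $r_t\cdot u/\sqrt k\Rightarrow\mathcal N(0,v_\rho)$.

Each of $u$ and $u'$ is independent of $R$ and has covariance $v_\rho I$. By (18), both limits remain valid with $o_t$ in place of $r_t/\sqrt k$.

*Step 4: entropy.* Let $F$ be the conditional density of $\zeta=o_t\cdot(u+\sqrt\tau Z)$ given $(R,V,O_{<t}X^\tau)$. Let $g$ now be the density of $\mathcal N(0,v_\rho+\tau)$, and let $\varphi_{2\tau}$ be that of $\mathcal N(0,2\tau)$. The variable $o_t\cdot Z$ is independent of $X$ and of the conditioning variables. Step 3 therefore gives
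$$\mathbb E\int F^2=\mathbb E\varphi_{2\tau}(o_t\cdot d)\to\int g^2,\qquad\mathbb E\int Fg=\mathbb Eg(\zeta)\to\int g^2.$$
Hence $\mathbb E\int(F-g)^2\to0$. For fixed $M$ and $\psi=\min(1/g,M)$, Jensen's inequality gives
$$-\mathbb E\int F\log F\ \ge\ \mathbb E\log\psi(\zeta)-\log\mathbb E\int F^2\psi\ \longrightarrow\ \int g\log\psi-\log\int g^2\psi.$$
Since $\int g^2\psi\le1$, letting $M\to\infty$ proves (19), and hence (17). The argument applies to every sequence $k=k(n)$, so (4) is uniform in $k$.

**Proof of (P7).** Translate $P$ so that it is symmetric about zero. Write $f=f_o+f_e$ for the odd and even parts. Both are centered, and $\|f_o\|_2^2+\|f_e\|_2^2=1$. Put $S_k=X_1+\cdots+X_k$. Absorbing the signs into the variables and averaging over $\sigma_1$ gives
$$e_k=k\|\mathbb E[f_o(X_1)\mid S_k]\|_2^2+k\|\mathbb E[f_e(X_1)\mid S_k]\|_2^2.$$

For $\phi\in\{f_o,f_e\}$, we have
$$\mathbb E[\phi(X_1)\mid S_{k+1}]=\mathbb E\big[\mathbb E[\phi(X_1)\mid S_k]\mid S_{k+1}\big].$$
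The maximal correlation of $S_k$ and $S_{k+1}$ is $\sqrt{k/(k+1)}$ (Dembo et al., 2001). Each term of $e_k$ is therefore nonincreasing in $k$. This is the argument that Courtade (2016) used for Fisher information.

Finally,
$$2\|\mathbb E[\phi(X_1)\mid S_2]\|_2^2=\tfrac12\|\mathbb E[\phi(X_1)+\phi(X_2)\mid S_2]\|_2^2\le\|\phi\|_2^2.$$
Equality requires $\phi(X_1)+\phi(X_2)$ to be a function of $S_2$ almost surely. If the density is positive and $\phi$ is continuous, this forces $\phi(x)+\phi(y)=\phi(x+y)+\phi(0)$ for all $x,y$. Then $\phi$ is affine, and since it is bounded and centered, it vanishes. The parts $f_o$ and $f_e$ cannot both vanish, so $e_2<1$. ∎
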